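# Distributed Target Tracking with Fading Channels: Stability under Collective Detectability for Subexponential Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies DUKF-Fc, the distributed unscented Kalman filter of Tang et al., in which nodes average their estimates and covariances over fading channels. We first consider the linearized recursion that those authors analyze, with dynamics of subexponential growth such as the usual tracking models. One detectability condition, required only with positive conditional probability, bounds all moments of the covariance and gives exponential error bounds in terms of the noise moments. No local observability, bounded fading, primitivity or Perron-vector condition is needed. The condition is necessary for a bounded covariance when the weights and information matrices are independent of the past. For the unscented recursion itself, with inflated noise covariances, we prove a global bound for collectively detectable sensors on a connected network that are linear up to a bounded term and a small Lipschitz term. Finally, for a constant-velocity target with exact channel knowledge, we find the optimal order of the error as a function of the packet success probability.

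**Index Terms**—distributed state estimation, unscented Kalman filtering, channel fading, detectability, stochastic stability.

## I. Introduction

Wireless sensor networks are a natural platform for following a moving target, since many inexpensive nodes can watch a large region without a central processor. Their weak point is the channel. Fading attenuates the measured signals and destroys packets, and both effects are severe under water.

For a single estimator these effects are well studied. Packet loss produces a critical arrival rate [2], and the expected covariance has been bounded for faded measurements [3] and for correlated channels [4].

Two fusion rules are common in distributed filtering. Covariance intersection averages information matrices. It is stable under collective observability [5], with extensions to random link failures [6], time-varying graphs [7] and random regressors [8]. The other rule averages the estimates themselves with scalar weights, and its known stability conditions are stronger or less explicit. In [9] every neighborhood must be able to detect the state. In [10] sufficient conditions are given for fixed weights and a time-invariant plant, through the detectability of a Markov jump system. Recent designs for random links [11] and imperfect channel knowledge [12] treat time-invariant plants, using fast sampling or several exchanges per sample.

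The filter DUKF-Fc of Tang, Liu, Zhang, Zheng and Dong [1] uses the second rule, and [1] is the closest earlier work. Its main result, Theorem 2, states that the error of the linearized filter is exponentially bounded in mean square. It requires fading gains bounded above and below, a primitive weight matrix at every instant, and slowly varying Perron vectors. Its proof also needs every sensor Jacobian to have full column rank (Remark 1). These requirements exclude Rayleigh fading, independent packet losses, and sensors that see only part of the state.

We improve that theorem as follows.

1. For the linearized filter with subexponential dynamics, all four requirements can be replaced by a single detectability condition (D), and the bounds extend to all moments (Theorems 1 and 2). Channels may be dependent, and Jacobians may depend on the estimates. For full-rank sensors, the same bounds hold for arbitrary bounded dynamics, Rayleigh fading and arbitrary stochastic weights.
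2. Condition (D) is necessary for a bounded covariance if the weights and information matrices are independent of the past. For deterministic sensor matrices on a strongly connected lossy network, with subexponential dynamics, uniform collective detectability is necessary and sufficient without such independence (Corollary 1).
3. In the latter setting we treat the actual unscented recursion, with inflated noise covariances and nearly linear sensors (Theorem 3). If the measurements are centered at their predictions, a small channel estimation error leaves the error bounded, however far the target travels.
4. For a linear Gaussian constant-velocity model with exact channel knowledge and packet success probability $q$, the position mean-square error is $O(q^{-3})$. No estimator has a better order at a node that cannot see the whole position (Proposition 1).

The difficulty is that averaging removes only a fraction of the uncertainty in each time window, while the dynamics may enlarge its norm by much more. We therefore follow a determinant instead of a norm. This is suggested by the role of the product of unstable eigenvalues in control over fading channels [13]. Condition (D) combines the detectability notion of [14] with conditional excitation in the style of [15], [8]. The covariance-weighted error norm is standard [16], and the two kinds of inflation in Theorem 3 come from [17] and [18].

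Section II gives the model and Section III the filter. Section IV contains the stability results, Section V applies them to tracking, and Section VI concludes.

*Notation.* $|x|$ is the Euclidean norm and $\|A\|$ the spectral norm. For $P\succ0$, $|x|_P=(x^\top P^{-1}x)^{1/2}$. For a random vector, $\|Z\|_r=(\mathbb E|Z|^r)^{1/r}$. The letter $c$ denotes constants that do not depend on time.

## II. Problem Formulation

### A. Communication Graph

The nodes $1,\dots,N$ form a directed graph with edge set $\mathcal E$, where $(j,i)\in\mathcal E$ means that $j$ can send to $i$. All self-loops belong to $\mathcal E$.

### B. System Dynamics

The state $x_k\in\mathbb R^n$ and the outputs $y^j_k\in\mathbb R^m$ obey
$$x_{k+1}=F_kx_k+w_k,\qquad y^j_k=h^j_k(x_k)+v^j_k .\tag{1}$$
We write $F_{k,s}=F_{k-1}\cdots F_s$ and $F_{s,s}=I$.

### C. Effects of Channel Fading

The indicator $\gamma^{ji}_k$ equals one if the measurement packet of node $j$ reaches node $i$, and $\gamma^{ii}_k=1$. Node $j$ observes $z^j_k=\vartheta^j_ky^j_k+n^j_k$, where $\vartheta^j_k\ge0$ is the fading gain. It knows only $\hat\vartheta^j_k=(1+\varepsilon^j_k)\vartheta^j_k$, with $|\varepsilon^j_k|\le\Delta<1$. Hence
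$$z^j_k=\hat\vartheta^j_kh^j_k(x_k)+\nu^j_k,\qquad \nu^j_k=\vartheta^j_kv^j_k+n^j_k-\varepsilon^j_k\vartheta^j_kh^j_k(x_k).\tag{2}$$
The noise $\nu^j_k$ is correlated with $\hat\vartheta^j_k$, and thus with the filter gain. Our error bounds in Section IV therefore do not assume that the noises are centered or independent.

We fix a filtration $(\mathcal F_k)$ such that $x_k$, $w_{k-1}$ and all measurement, channel and filter variables of time $k$ are $\mathcal F_k$-measurable.

## III. The Distributed Filter under Channel Fading

At time $k$, node $j$ forms a regressor $\mathcal H^j_k$, a weight $\mathcal R^j_k\succ0$ and a pseudo-measurement $\zeta^j_k$, specified below. Every node $i$ performs three steps.

**Step 1 (prediction).**
$$\hat x^{i-}_k=F_{k-1}\hat x^i_{k-1},\qquad P^{i-}_k=F_{k-1}P^i_{k-1}F_{k-1}^\top+Q_{k-1}.\tag{3}$$

**Step 2 (local estimation).** With $S^i_k=\sum_j\gamma^{ji}_k\mathcal H^{j\top}_k(\mathcal R^j_k)^{-1}\mathcal H^j_k$,
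$$\begin{aligned}P^{i+}_k&=\big((P^{i-}_k)^{-1}+S^i_k\big)^{-1},\\ \hat x^{i+}_k&=\hat x^{i-}_k+P^{i+}_k\sum_j\gamma^{ji}_k\mathcal H^{j\top}_k(\mathcal R^j_k)^{-1}\big(\zeta^j_k-\mathcal H^j_k\hat x^{i-}_k\big).\end{aligned}\tag{4}$$

**Step 3 (diffusion).**
$$\hat x^i_k=\sum_jC^{ij}_k\hat x^{j+}_k,\qquad P^i_k=\sum_jC^{ij}_kP^{j+}_k .\tag{5}$$

The matrix $C_k$ is random and row-stochastic, and we put $C_{k,t}=C_k\cdots C_t$. Under the Metropolis rule used in [1], a lost packet has weight zero, while the self-weight and the weight of each received packet are at least $1/N$.

The update (4) is (40)–(43) of [1], for which the theorems there are proved. It compares each measurement with the receiver's prediction. Equation (29) of [1] uses the sender's prediction instead, and we do not treat that variant.

*Linearized form.* As in [1, Section IV], one postulates $h^j_k(x_k)=\beta^j_kH^j_kx_k$, with a Jacobian $H^j_k$ and a correction matrix $\beta^j_k$, and takes
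$$\mathcal H^j_k=\hat\vartheta^j_k\beta^j_kH^j_k,\qquad\mathcal R^j_k=\hat R^j_k,\qquad\zeta^j_k=z^j_k .$$
Here $\hat R^j_k$ is the noise covariance assumed by the filter. All these matrices may depend on the estimates.

*Unscented form.* Drop the indices, and write $P^-=\sum_{s=1}^n l_sl_s^\top$ with orthogonal vectors $l_s$. For $\kappa\ge0$, take the sigma points $\hat x^-$ and $\hat x^-\pm\sqrt{n+\kappa}\,l_s$, with weights $\kappa/(n+\kappa)$ and $1/(2n+2\kappa)$ [19]. Let $\hat z$ be the weighted mean of their images under $\hat\vartheta h$. Let $P_{zx}$ be the weighted cross-covariance, and $P_{zz}$ the weighted covariance of the images plus $\hat R$. Then
$$\mathcal H=P_{zx}(P^-)^{-1},\qquad\mathcal R=P_{zz}-\mathcal HP^-\mathcal H^\top,\qquad\zeta=z-\hat z+\mathcal H\hat x^- .\tag{6}$$

## IV. Performance Analysis

Define the errors $e^i_k=x_k-\hat x^i_k$ and $e^{i\pm}_k=x_k-\hat x^{i\pm}_k$, and the residuals $d^j_k=\zeta^j_k-\mathcal H^j_kx_k$. The vectors $e_k$ and $\nu_k$ stack the $e^i_k$ and the $\nu^j_k$. Put
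$$p_k=\max_i\|P^i_k\|,\qquad V_k=\max_i|e^i_k|_{P^i_k},\qquad V^-_k=\max_i|e^{i-}_k|_{P^{i-}_k}.$$
Assumption 1 is in force throughout. The others are used only where cited.

**Assumption 1.** The matrices $F_k$, $Q_k$ and $P^i_0\succ0$ are deterministic. There are $\bar f\ge1$ and $\underline q,\bar q>0$ with $\|F_k\|\le\bar f$ and $\underline qI\preceq Q_k\preceq\bar qI$. For each $r\ge1$, $\mathbb E\{(\hat\vartheta^j_k)^r\mid\mathcal F_{k-1}\}$ is bounded by a constant. In the linearized form, $\|\beta^j_kH^j_k\|$ is bounded by a constant and $\hat R^j_k\succeq\underline rI$ for some $\underline r>0$.

**Assumption 2 (subexponential growth).** $\limsup_{t\to\infty}\sup_s\|F_{s+t,s}\|^{1/t}\le1$.

**Assumption 3 (connected lossy network).** The graph is strongly connected, and there is $\alpha\in(0,1]$ such that, for all $k$ and $(j,i)\in\mathcal E$,
$$\mathbb P\big(C^{ij}_k\ge\alpha,\ \min_lC^{ll}_k\ge\alpha,\ \min_l\hat\vartheta^l_k\ge\alpha\ \big|\ \mathcal F_{k-1}\big)\ge\alpha .$$

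The probability bound holds for Metropolis weights and i.i.d. Rayleigh gains independent of the links, whenever the conditional success probability of each link has a positive lower bound.

Given adapted matrices $\Sigma^j_k\succeq0$, an integer $T\geq 1$ and $\mu>0$, define
$$\mathcal O^i_s=\sum_{t=s+1}^{s+T}\sum_jC^{ij}_{s+T,t}\,F_{t,s}^\top\Sigma^j_tF_{t,s},$$
$$\mathcal A_s=\big\{F_{s+T,s}^\top F_{s+T,s}\preceq\tfrac14I+\mu\,\mathcal O^i_s\ \text{ for all }i\big\}.$$

**Condition (D).** There are $T$, $\mu$ and $\pi>0$ such that $\mathbb P(\mathcal A_s\mid\mathcal F_s)\ge\pi$ for all $s\ge0$.

For $\Sigma=S$, the event $\mathcal A_s$ says that every trajectory either shrinks during the window or shows up in the information delivered to each node. The lemmas allow any $\Sigma$ satisfying
$$S^j_k\succeq\frac{\Sigma^j_k}{1+\operatorname{tr}P^{j-}_k},\qquad\mathbb E\{\|\Sigma^j_k\|\mid\mathcal F_{k-1}\}\le\bar s\tag{7}$$
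for a constant $\bar s$. The deterministic counterpart of (D) is uniform collective detectability.

**Condition (U).** The $H^j_k$ are deterministic with $\|H^j_k\|\le\bar h$, and there are $T_0,\mu_0$ such that, for all $s$,
$$F_{s+T_0,s}^\top F_{s+T_0,s}\preceq\tfrac14I+\mu_0G_{s,T_0},\qquad G_{s,T}=\sum_{t=s+1}^{s+T}\sum_jF_{t,s}^\top H^{j\top}_tH^j_tF_{t,s}.$$

We use two elementary facts. Since $P^{i+}_k\preceq P^{i-}_k$,
$$p_k\le\bar f^2p_{k-1}+\bar q .\tag{8}$$
Also, for $M,M'\succ0$,
$$AMA^\top\preceq M'\iff A^\top M'^{-1}A\preceq M^{-1},\tag{9}$$
because both sides say that $\|M'^{-1/2}AM^{1/2}\|\le1$.

**Lemma 1.** Let $\eta(p)=\bar f^2p/(\bar f^2p+\underline q)$. Then $|F_{k-1}x|^2_{P^{i-}_k}\le\eta(p_{k-1})|x|^2_{P^i_{k-1}}$ for all $x$, and
$$V^-_k\le\sqrt{\eta(p_{k-1})}\,V_{k-1}+\underline q^{-1/2}|w_{k-1}|,\qquad V_k\le V^-_k+\sum_j|d^j_k|_{\mathcal R^j_k}.$$

*Proof:* We have $F_{k-1}P^i_{k-1}F_{k-1}^\top\preceq\eta(p_{k-1})P^{i-}_k$. By (9) this gives the first claim, and the triangle inequality gives the second.

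For the third, let $B$ stack $(P^{i-}_k)^{-1/2}$ and the blocks $\gamma^{ji}_k(\mathcal R^j_k)^{-1/2}\mathcal H^j_k$. Let $y$ stack $(P^{i-}_k)^{-1/2}e^{i-}_k$ and the vectors $-\gamma^{ji}_k(\mathcal R^j_k)^{-1/2}d^j_k$. By (4), $(P^{i+}_k)^{-1}=B^\top B$ and $e^{i+}_k=(B^\top B)^{-1}B^\top y$. Hence
$$|e^{i+}_k|^2_{P^{i+}_k}=y^\top B(B^\top B)^{-1}B^\top y\le|y|^2 .$$
Finally, $|x|_P^2=\sup_u(2u^\top x-u^\top Pu)$ is jointly convex in $(x,P)$. So (5) does not increase the maximum over the nodes. ∎

The next lemma replaces the $N$ covariances by one common upper bound.

**Lemma 2.** Assume (7), fix $T,\mu,K$, and put
$$\mathcal B_s=\mathcal A_s\cap\{\|\Sigma^j_t\|\le K\text{ for all }j\text{ and }s<t\le s+T\}.$$
There are constants $\omega>0$ and $c_1\ge1$ with the following property. Let $X\succeq I$ satisfy $X\succeq P^j_s$ for all $j$, and set
$$A=F_{s+T,s},\qquad\tilde X=X-\frac{\omega}{\operatorname{tr}X}X\big(A^\top A-\tfrac14I\big)X .$$
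Then $0\preceq\tilde X\preceq2X$. For every $i$, we always have $P^i_{s+T}\preceq AXA^\top+c_1I$, and on $\mathcal B_s$ we have $P^i_{s+T}\preceq A\tilde XA^\top+c_1I$.

*Proof:* Let $k=s+T$. Let $Y_t=F_{t,s}XF_{t,s}^\top+Q_{t,s}$ be the result of iterating (3) from $X$ with no measurements. The accumulated noise $Q_{t,s}$ is bounded by a constant for $s<t\le k$. By induction, all predicted, local and fused covariances at time $t$ are at most $Y_t$. This gives the first covariance bound.

Now work on $\mathcal B_s$ and fix one pair $(t,j)$. By (7) and the Woodbury identity,
$$P^{j+}_t\preceq\Big(Y_t^{-1}+\frac{\Sigma^j_t}{1+\operatorname{tr}Y_t}\Big)^{-1}\preceq Y_t-\frac{Y_t\Sigma^j_tY_t}{(1+K)(1+\operatorname{tr}Y_t)}\preceq Y_t-\frac{Y_t\Sigma^j_tY_t}{c_2\operatorname{tr}X}$$
for a constant $c_2\geq1$. Bound every other update by $P^+\preceq P^-$. The remaining operations are affine and monotone, so
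$$P^i_k\preceq Y_k-\frac{C^{ij}_{k,t}}{c_2\operatorname{tr}X}\,F_{k,t}Y_t\Sigma^j_tY_tF_{k,t}^\top .$$
Here $F_{k,t}Y_t=AXF_{t,s}^\top+F_{k,t}Q_{t,s}$. The inequality $|u+v|^2\ge\frac12|u|^2-|v|^2$ therefore gives
$$F_{k,t}Y_t\Sigma^j_tY_tF_{k,t}^\top\succeq\tfrac12AXF_{t,s}^\top\Sigma^j_tF_{t,s}XA^\top-cI .$$
Averaging the resulting bounds over the $NT$ pairs $(t,j)$ yields
$$P^i_k\preceq A\Big(X-\frac{X\mathcal O^i_sX}{2NTc_2\operatorname{tr}X}\Big)A^\top+c_1I .$$
Take $\omega=\min\{(2NTc_2\mu)^{-1},\bar f^{-2T}\}$. Since $\mathcal O^i_s\succeq0$, we may lower the coefficient $(2NTc_2)^{-1}$ to $\omega\mu$. Then $\mu\mathcal O^i_s\succeq A^\top A-\frac14I$ gives the second covariance bound. The bounds on $\tilde X$ follow from $X^2\preceq(\operatorname{tr}X)X$, $\omega\le1$ and $\omega\|A\|^2\le1$. ∎

We say that the filter has the *drift property* if, for every $r\ge1$, there are constants $T$, $\lambda\in(0,1)$, $c_0$ and $r_0$ as follows. For each $s$, some process $(W_b)_{b\ge0}$ adapted to $(\mathcal F_{s+bT})$ satisfies
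$$p^r_{s+bT}\le W_b,\qquad W_0\le c_0(1+p_s)^{r_0},\qquad\mathbb E\{W_{b+1}\mid\mathcal F_{s+bT}\}\le\lambda W_b+c_0 .\tag{10}$$

**Lemma 3.** Assumption 2, (7) and (D) imply the drift property. Its constants depend only on $r,n,N$, the sequence $(F_k)$, and the constants in these hypotheses and Assumption 1.

*Proof:* Take $K=2NT\bar s/\pi$. Markov's inequality gives $\mathbb P(\mathcal B_s\mid\mathcal F_s)\ge\pi/2$. Fix $s$, and put $s_b=s+bT$, $A_b=F_{s_{b+1},s_b}$ and $a=\bar f^{2T}$.

*A dominating sequence.* Let $X_0=(1+p_s)I$. Call block $b$ *contracting* if $\operatorname{tr}A_bX_bA_b^\top<\frac12\operatorname{tr}X_b$. This event is $\mathcal F_{s_b}$-measurable. Set
$$X_{b+1}=\begin{cases}A_b\tilde X_bA_b^\top+c_1I,&\text{if }\mathcal B_{s_b}\text{ occurs and }b\text{ is not contracting},\\A_bX_bA_b^\top+c_1I,&\text{otherwise.}\end{cases}$$
By Lemma 2, $X_b\succeq I$ and $X_b\succeq P^i_{s_b}$ for all $i$ and $b$.

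*A relative determinant.* For $\tau\in(0,1]$, to be chosen below, define
$$M_0=\tau^{-1}c_1I,\qquad M_{b+1}=(1+\tau)^{-1}A_bM_bA_b^\top+\tau^{-1}c_1I .$$
Assumption 2 gives $I\preceq M_b\preceq\bar MI$, where
$$\bar M=\tau^{-1}c_1\sum_{l\ge0}(1+\tau)^{-l}\sup_t\|F_{t+lT,t}\|^2<\infty .$$
Let $D_b(Y)=\det(M_b+Y)/\det M_b$. Since $c_1I\preceq\tau M_{b+1}$, every $Y\succeq0$ satisfies
$$\begin{aligned}D_{b+1}(A_bYA_b^\top+c_1I)&\le(1+\tau)^n\det\Big(I+Y^{1/2}A_b^\top\big((1+\tau)M_{b+1}\big)^{-1}A_bY^{1/2}\Big)\\&\le(1+\tau)^nD_b(Y).\end{aligned}\tag{11}$$
The last step uses (9) and $A_bM_bA_b^\top\preceq(1+\tau)M_{b+1}$.

*The gain in a block.* Suppose that $\operatorname{tr}X_b\ge\ell:=\max\{8na\bar M,4nc_1\}$ and that block $b$ is not contracting. Omit the index $b$. The matrix
$$Z=X(M+X)^{-1}X=X-M+M(M+X)^{-1}M$$
lies between $X-M$ and $X$. By concavity of $\log\det$,
$$\begin{aligned}\log\frac{D(\tilde X)}{D(X)}&\le-\frac{\omega}{\operatorname{tr}X}\operatorname{tr}\big[(A^\top A-\tfrac14I)Z\big]\\&\le-\frac{\omega}{\operatorname{tr}X}\Big(\operatorname{tr}AXA^\top-na\bar M-\tfrac14\operatorname{tr}X\Big)\le-\frac\omega8 .\end{aligned}\tag{12}$$
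This gain does not depend on $\tau$, whereas the loss in (11) vanishes as $\tau\to0$.

*The drift.* For $\xi\in(0,1]$, put $W_b=\big(\bar MD_b(X_b)\big)^r(\operatorname{tr}X_b)^\xi$. The first two conditions of (10) hold with $r_0=nr+1$, because
$$\operatorname{tr}X_b/\bar M\le D_b(X_b)\le(1+\|X_b\|)^n .$$

Let $\operatorname{tr}X_b\ge\ell$. In a contracting block, $\operatorname{tr}X_{b+1}\le\frac34\operatorname{tr}X_b$, so (11) gives
$$W_{b+1}\le(1+\tau)^{nr}(3/4)^\xi\,W_b .$$
In any other block, $\operatorname{tr}X_{b+1}\le3a\operatorname{tr}X_b$, so (11) and (12) give
$$\mathbb E\{W_{b+1}\mid\mathcal F_{s_b}\}\le(1+\tau)^{nr}(3a)^\xi\Big(1-\frac\pi2\big(1-e^{-\omega/8}\big)\Big)W_b .$$
Choose first $\xi$ and then $\tau$ so small that both factors are below one. If $\operatorname{tr}X_b<\ell$, then $W_{b+1}$ is bounded by a constant. This proves (10). ∎

**Lemma 4.** Assume the drift property.

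(a) $\sup_k\mathbb E\,p_k^r<\infty$ for every $r\geq1$.

(b) Let $1\le r<r'$ and $\Theta_k=\sum_j\hat\vartheta^j_k$. There are $\delta_*>0$, $\theta<1$ and $c$ with the following property. If
$$\sum_j|d^j_k|_{\mathcal R^j_k}\le\chi_k+\delta\,\Theta_k(1+V^-_k)\quad\text{for all }k,\tag{13}$$
with adapted $\chi_k\ge0$ and $0\le\delta\le\delta_*$, then
$$\|e^i_k\|_r\le c\,\theta^k\|e_0\|_r+c\sum_{s=1}^k\theta^{k-s}\big(\|w_{s-1}\|_{r'}+\|\chi_s\|_{r'}+\delta\big).$$

All bounds depend only on $r,r',N$, the initial covariances, and the constants in (10) and Assumption 1.

*Proof:* For (a), iterate (10) from $s=0$ and use (8) between block endpoints.

For (b), consider the function
$$W\mapsto\eta(W^{1/r})\,\frac{1+\epsilon(\lambda W+c_0)}{1+\epsilon W},\qquad W\ge0,$$
and put $\ell=2c_0/(1-\lambda)$. On $[0,\ell]$ it is at most $\eta(\ell^{1/r})(1+\epsilon c_0)$, which is below one for small $\epsilon>0$. On $[\ell,\infty)$ it is at most $\big(1+\epsilon\ell(1+\lambda)/2\big)/(1+\epsilon\ell)<1$. Fix such an $\epsilon$.

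By (10), the process $(1+\epsilon W_b)\prod_{l<b}\eta(p_{s+lT})$ then contracts in conditional mean by a fixed factor in every block. Together with (8), this gives $\theta_1<1$ such that
$$\mathbb E\Big\{p_k^r\prod_{t=s}^{k-1}\eta(p_t)\ \Big|\ \mathcal F_s\Big\}\le c\,\theta_1^{k-s}(1+p_s)^{r_0}.\tag{14}$$

Put $u_0=V_0$ and $u_s=(1+\delta\Theta_s)\underline q^{-1/2}|w_{s-1}|+\chi_s+\delta\Theta_s$ for $s\ge1$. Lemma 1 and (13) give, along every sample path,
$$|e^i_k|\le\sqrt{p_k}\,V_k\le\sum_{s=0}^k\sqrt{p_k}\,\Pi_{k,s}u_s,\qquad\Pi_{k,s}=\prod_{t=s+1}^k(1+\delta\Theta_t)\sqrt{\eta(p_{t-1})}.$$
For $\delta\le1$, Assumption 1 gives $\mathbb E\{(1+\delta\Theta_t)^{2r}\mid\mathcal F_{t-1}\}\le1+c_3\delta$. The Cauchy–Schwarz inequality, $\eta^r\le\eta$ and (14) now yield
$$\mathbb E\{p_k^{r/2}\Pi_{k,s}^r\mid\mathcal F_s\}\le c\,\big(\theta_1(1+c_3\delta)\big)^{(k-s)/2}(1+p_s)^{r_0/2}.$$
Choose $\delta_*\le1$ so that $\theta^{2r}:=\theta_1(1+c_3\delta_*)<1$. Since $u_s$ is $\mathcal F_s$-measurable, Minkowski's inequality gives
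$$\|e^i_k\|_r\le c\sum_{s=0}^k\theta^{k-s}\big\|(1+p_s)^{r_0/(2r)}u_s\big\|_r .$$
The number $p_0$ is deterministic. For $s\ge1$, all moments of $p_s$ and $\Theta_s$ are bounded, so Hölder's inequality completes the proof. ∎

**Lemma 5.** Let Assumption 3 and (U) hold, and let $\alpha'>0$. There is $\delta_1>0$ such that (D) holds, with fixed $T,\mu,\pi$, for every $\Sigma$ satisfying
$$\Sigma^j_k\succeq\alpha'H^{j\top}_kH^j_k-\delta_1I\quad\text{whenever }\hat\vartheta^j_k\ge\alpha .$$

*Proof:* Let $T_1=N|\mathcal E|$. Choose $l$ with $4^{-l}\bar f^{2T_1}\le\frac18$, and put $T=lT_0+T_1$. Iterating (U) gives
$$F_{s+T,s}^\top F_{s+T,s}\preceq\tfrac18I+\bar f^{2T_1}\mu_0G_{s,lT_0}.$$
Assign an edge to each instant of the window so that the last $T_1$ instants run through $\mathcal E$ exactly $N$ times. With conditional probability at least $\alpha^T$, all the corresponding events of Assumption 3 occur.

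On that event, any simple path can be followed in time, using self-loops to wait. Thus $C^{ij}_{s+T,t}\ge\alpha^T$ for all $i,j$ and $s<t\le s+lT_0$, and
$$\mathcal O^i_s\succeq\alpha^{T+1}G_{s,lT_0}-NT\bar f^{2T}\delta_1I .$$
Take $\pi=\alpha^T$, $\mu=\bar f^{2T_1}\mu_0\alpha^{-T-1}$ and $\delta_1=(8\mu NT\bar f^{2T})^{-1}$. ∎

**Theorem 1 (covariance).** Consider the linearized form under Assumption 1, with $\Sigma=S$.

(a) If Assumption 2 and (D) hold, then $\sup_k\mathbb E\,p_k^r<\infty$ for every $r\ge1$.

(b) The same conclusion holds without Assumption 2 and (D) if
$$\mathbb P\big(\min_j\lambda_{\min}(S^j_k)\le u\mid\mathcal F_{k-1}\big)\le\phi(u)\quad\text{for all }k\text{ and }u>0,$$
where $\phi$ is deterministic and $\phi(u)\to0$ as $u\to0$.

(c) Conversely, if $(p_k)$ is bounded in probability, there are $T,\mu$ such that $\mathbb P(\mathcal A_s)\ge\frac34$ for all $s$.

In particular, suppose that Assumption 2 holds and that $(C_k,S^1_k,\dots,S^N_k)$ is independent of $\mathcal F_{k-1}$ for every $k$. Then (D), boundedness of $p_k$ in probability, and boundedness of all moments of $p_k$ are equivalent.

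*Proof:* (a) Assumption 1 implies (7). Apply Lemmas 3 and 4(a).

(b) If $S^j_k\succ uI$ for all $j$, then $p_k\le1/u$. By (8),
$$\mathbb E\{p_k^r\mid\mathcal F_{k-1}\}\le u^{-r}+\phi(u)(\bar f^2p_{k-1}+\bar q)^r .$$
For small $u$ this gives (10) with $T=1$ and $W_b=p^r_{s+b}$. Apply Lemma 4(a).

(c) Fix $x$ and put $\bar x_t=F_{t,s}x$. By (4), (5) and convexity,
$$|\bar x_t|^2_{P^i_t}\le\sum_jC^{ij}_t\big(|\bar x_t|^2_{P^{j-}_t}+\bar x_t^\top S^j_t\bar x_t\big).$$
Use $P^{j-}_{s+1}\succeq\underline qI$ at the first step and Lemma 1 afterwards. Iteration gives, for all $x$ and $i$,
$$\frac{|F_{s+T,s}x|^2}{p_{s+T}}\le\frac{\bar f^2}{\underline q}\,|x|^2\prod_{t=s+1}^{s+T-1}\eta(p_t)+x^\top\mathcal O^i_sx .\tag{15}$$
Choose $\mu$ with $\mathbb P(p_k>\mu)\le\frac1{12}$ for all $k$. By Markov's inequality, with probability at least $\frac34$ we have $p_{s+T}\le\mu$, and at least half of $p_{s+1},\dots,p_{s+T-1}$ are at most $\mu$. On this event (15) implies $\mathcal A_s$, once $T$ is so large that $\mu\bar f^2\eta(\mu)^{(T-1)/2}\le\underline q/4$.

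Under the independence hypothesis, $\mathcal A_s$ is independent of $\mathcal F_s$. The final equivalence then follows from (a) and (c). ∎

**Theorem 2 (estimation error).** Under the hypotheses of Theorem 1(a) or 1(b), for all $1\le r<r'$ there are $c$ and $\theta<1$ such that, for every node $i$ and time $k$,
$$\|e^i_k\|_r\le c\,\theta^k\|e_0\|_r+c\sum_{s=1}^k\theta^{k-s}\big(\|w_{s-1}\|_{r'}+\|\nu_s\|_{r'}\big).\tag{16}$$
In particular, the error is exponentially bounded in mean square if $w_k$ and $\nu_k$ have bounded moments of some order greater than two.

*Proof:* The drift property was established in both cases. In the linearized form $d^j_k=\nu^j_k$. Hence Lemma 4(b) applies with $\delta=0$ and $\chi_k=\underline r^{-1/2}\sum_j|\nu^j_k|$. ∎

**Corollary 1.** Consider the linearized form under Assumptions 1–3. Let the $H^j_k$ be deterministic and bounded, and let $\beta^j_k$, $(\beta^j_k)^{-1}$ and $\hat R^j_k$ be uniformly bounded. The following are equivalent:

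1. Condition (U) holds.
2. The sequence $(p_k)$ is bounded in probability.
3. All moments of $p_k$ are bounded, and (16) holds for all $1\le r<r'$.

*Proof:* Since $\gamma^{jj}_k=1$, we have $S^j_k\succeq c^{-1}(\hat\vartheta^j_k)^2H^{j\top}_kH^j_k$. By Lemma 5, (U) implies (D). So statement 1 implies statement 3, which implies statement 2.

Assume statement 2, and take $T,\mu$ from Theorem 1(c). For a large constant $K$, all estimated gains in any given window are at most $K$ with probability at least $\frac12$. On that event $\mathcal O^i_s\preceq cG_{s,T}$. The event intersects $\mathcal A_s$, so the deterministic inequality (U) holds. ∎

**Remark 1 (relation to [1]).** For $m=n$, Assumption 3 of [1] gives a constant positive lower bound on $S^j_k$, so Theorems 1(b) and 2 apply. The noise moments are bounded when the noises are Gaussian with bounded covariances and $h^j_k(x_k)$ is bounded, which [1] uses to bound the covariance of $\nu^j_k$. We thus recover [1, Theorem 2] without primitivity or the Perron-vector condition, and Rayleigh gains are now allowed.

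For $m<n$ the hypotheses of [1] are not sufficient, because its inequality (53) needs full column rank. For example, if $F_k=Q_k=P^i_0=I_2$ and every $H^j_k=(1,0)$, the second coordinate is never corrected.

**Remark 2 (Assumption 2 cannot be dropped).** Take any $\lambda>1$. Consider two nodes with $\mathcal H^j=H^j$ and $\mathcal R^j=1$ that exchange no measurement packets, and let
$$F=\begin{pmatrix}\lambda&0\\0&1\end{pmatrix},\qquad H^{1,2}=(1,\pm1),\qquad C=\frac12\begin{pmatrix}1+\lambda^{-1}&1-\lambda^{-1}\\1-\lambda^{-1}&1+\lambda^{-1}\end{pmatrix}.$$
Each node is observable on its own, and (D) holds by Lemma 5.

Put $v_{1,2}=(1,\mp1)^\top$ and $Z^i=\sum_jC^{ij}v_jv_j^\top$. Then $FZ^jF^\top-v_jv_j^\top=\operatorname{diag}(\lambda^2-1,0)$. Hence $P^j_{k-1}\succeq tZ^j$ implies $P^{j-}_k\succeq(t+\underline q/2)v_jv_j^\top$. The update preserves this bound, because $H^jv_j=0$ leaves $v_j^\top P^{-1}v_j$ unchanged. By induction $P^i_k\succeq\frac12k\underline q\,Z^i$, so the covariance diverges.

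We now remove the linearization postulate. The next result also controls the term $\varepsilon\vartheta h(x_k)$ in (2), which makes the right side of (16) grow if the output of the target is unbounded.

**Theorem 3 (unscented recursion).** Let Assumptions 1–3 and (U) hold. Let $h^j_k(x)=H^j_kx+g^j_k(x)$, where the map $g^j_k$ is $\mathcal F_{k-1}$-measurable and
$$|g^j_k(x)-g^j_k(x')|\le\bar g+\delta|x-x'|\quad\text{for all }x,x'.$$
For $L>0$, run the unscented form with $LP^i_0$ and $LQ_k$ in place of $P^i_0$ and $Q_k$, and with $\hat R^j_k=(L+\operatorname{tr}P^{j-}_k)I$. Given $1\le r<r'$, there is $\delta_0>0$, independent of $\bar g$ and $L$, such that the following hold whenever $\delta\le\delta_0$ and $L\ge(\bar g/\delta_0)^2$.

(a) All moments of $p_k$ are bounded, and (16) holds with an additional term $c\sqrt L$.

(b) If also $\Delta\le\delta_0$ and the measurements are centered, that is, $h^j_k(\hat x^{j-}_k)=0$, then $\nu^j_s$ may be replaced by $\vartheta^j_sv^j_s+n^j_s$ in this bound.

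The initial error and $\bar g$ may be arbitrarily large, so uniformly quantized linear sensors are covered. Centering means that the predicted output is subtracted before the fading gain acts.

*Proof:* Divide the states, measurements and noises by $\sqrt L$. This reduces the problem to $L=1$ and $|g(x)-g(x')|\le\delta_0(1+|x-x'|)$. Take $\delta_0\le\frac12$, drop the indices, and put $\rho^2=1+\operatorname{tr}P^-$.

Let $\hat g$, $P_{gx}$ and $P_{gg}$ be the sigma-point mean, cross-covariance and covariance of $g$. Put $E=P_{gx}(P^-)^{-1}$. Substitution in (2) and (6) gives the exact identities
$$\mathcal H=\hat\vartheta(H+E),\qquad\mathcal R=\rho^2I+\hat\vartheta^2(P_{gg}-EP^-E^\top),$$
$$d=\nu+\hat\vartheta\big(g(x)-\hat g-Ee^-\big).$$
The weights are nonnegative, and the weighted mean of $|g(\cdot)-g(\hat x^-)|^2$ over the sigma points is at most $2\delta_0^2\rho^2$. Therefore
$$EP^-E^\top\preceq P_{gg}\preceq2\delta_0^2\rho^2I,\qquad|\hat g-g(\hat x^-)|\le\sqrt2\,\delta_0\rho .\tag{17}$$

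Next, $El_s$ is the difference of $g$ at the two sigma points $\hat x^-\pm\sqrt{n+\kappa}\,l_s$, divided by $2\sqrt{n+\kappa}$. Thus $|El_s|\le\delta_0(1+|l_s|)$. The $l_s$ are orthogonal with $|l_s|^2\ge\underline q$, so $\|E\|\le c\delta_0$.

Set $\Sigma=\rho^2\mathcal H^\top\mathcal R^{-1}\mathcal H$. By (17), $\rho^2I\preceq\mathcal R\preceq\rho^2(1+\hat\vartheta^2)I$. Consequently
$$\|\Sigma\|\le c\hat\vartheta^2,\qquad\Sigma\succeq\frac{\hat\vartheta^2}{2(1+\hat\vartheta^2)}H^\top H-c\delta_0^2I .$$
Since $\gamma^{jj}_k=1$, (7) holds. For small $\delta_0$, Lemmas 5 and 3 give the drift property with constants independent of $\delta_0$.

We have $|e^-|\le\rho V^-$, so $|g(x)-g(\hat x^-)|\le\delta_0\rho(1+V^-)$. Also, (17) gives $|Ee^-|\le\sqrt2\,\delta_0\rho V^-$. Hence
$$|d|_{\mathcal R}\le|\nu|/\rho+3\delta_0\hat\vartheta(1+V^-).$$
As $\rho\ge1$, summing over the nodes gives (13). Lemma 4 proves (a) for small $\delta_0$, after undoing the scaling.

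In case (b), $\vartheta\le2\hat\vartheta$ and $|h(x)|=|h(x)-h(\hat x^-)|\le(\bar h+1)\rho(1+V^-)$. By (2),
$$|\nu|/\rho\le|\vartheta v+n|+2(\bar h+1)\delta_0\hat\vartheta(1+V^-).$$
Decrease $\delta_0$ and apply Lemma 4(b) again. ∎

## V. Application to Target Tracking

### A. Dynamics

In position–velocity coordinates, the constant-velocity and constant-turn models have the form
$$F_k=\begin{pmatrix}I&B_k\\0&O_k\end{pmatrix}$$
with $O_k$ orthogonal. Then $\|F_{s+t,s}\|\le1+t\sup_k\|B_k\|$. So Assumption 2 holds for any deterministic turn rates and bounded sampling periods, including the model simulated in [1]. It also holds for every constant matrix of spectral radius at most one.

In the setting of Corollary 1 these models have no critical packet success probability, since any positive value gives stability under (U). For range-only sensors, Theorems 1 and 2 apply to the linearized form provided the realized Jacobians satisfy (D). We do not verify this in closed loop, and such sensors lie outside Theorem 3.

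### B. Energy Issue

Lower transmit power reduces the packet success probability $q$. The resulting loss of accuracy is studied by simulation in [1]. We determine its order for the following model.

- The state consists of position and velocity in $\mathbb R^3$, and $F=\begin{pmatrix}I&I\\0&I\end{pmatrix}$.
- The sensors are linear, with $H^j=(U^j,0)$, and the stacked matrices $U^j$ have rank three.
- The graph is fixed and strongly connected, with Metropolis weights. Each packet between distinct nodes arrives with probability $q\in(0,\frac12]$.
- The Rayleigh gains have fixed scales and are known exactly. The noises are centered Gaussian with fixed positive definite covariances $Q,R^j_v,R^j_n$.
- The packet outcomes, gains, noises and initial data are mutually independent, and $\mathbb E\,e^i_0e^{i\top}_0\preceq P^i_0$.
- The filter uses $Q$ and $\hat R^j_k=(\vartheta^j_k)^2R^j_v+R^j_n$.

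**Proposition 1.** In this model there is a constant $c$, independent of $q$, such that for all $i$ and $k$,
$$\mathbb E|e^i_{k,\mathrm{pos}}|^2\le cq^{-3},\qquad\mathbb E|e^i_{k,\mathrm{vel}}|^2\le cq^{-1}.$$
If $\operatorname{rank}U^i<3$, every estimator at node $i$ that uses its own measurements and packets sent over these links has mean-square errors at least $c^{-1}q^{-3}$ and $c^{-1}q^{-1}$, respectively, for $k\ge\lceil1/q\rceil$.

*Proof:* Condition on all channel variables. Prediction and local updating preserve the property that the error second moment is at most the reported covariance, because the noise covariances are matched. Diffusion preserves it by convexity of $e\mapsto ee^\top$. It therefore suffices to bound $\mathbb EP^i_k$.

Let $J=\lceil1/q\rceil$ and $\Gamma=\operatorname{diag}(J^{-3/2}I,J^{-1/2}I)$. Then $\Gamma F^J\Gamma^{-1}=F$, and $\|\Gamma F^t\Gamma^{-1}\|\le2$ for $0\le t\le J$. After scaling by $\Gamma$, the noise accumulated over $J$ steps is at most $4\bar qI$, and measurement information is multiplied by $J^3\ge1$.

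Discard all measurements except each node's own at the times $bJ$. By monotonicity, $\Gamma P^{i-}_{bJ}\Gamma$ is bounded by the predicted covariance at step $b$ of a recursion (3)–(5). This recursion has matrix $F$, noise $4\bar qI$, initial value $p_0I$, the retained unscaled information matrices, and weights $\tilde C_b=C_{bJ+J-1,\,bJ}$.

In a block of length $J$, a given link delivers a diffusion packet with probability at least $1-e^{-1}$. By Markov's inequality, more than $8|\mathcal E|$ diffusion packets between distinct nodes arrive with probability at most $\frac14$. Steps with no arrival have $C_k=I$. So, with probability at least $\frac14$, the entry of $\tilde C_b$ for that link and all diagonal entries are at least $N^{-8|\mathcal E|}$.

Assumption 3 thus holds for the comparison recursion uniformly in $q$, and (U) holds by observability. Lemmas 5, 3 and 4(a) bound its expected covariance uniformly in $q$. Propagating without measurements between block endpoints gives $\sup_k\mathbb E\|\Gamma P^i_k\Gamma\|\le c$. This proves the upper bounds.

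For the lower bounds, take a unit vector $u$ with $U^iu=0$. Write $w_t=w'_t+\sqrt{\underline q}\,\xi_t(0,u)$, where $w'_t$ is Gaussian and $\xi_t$ is an independent standard normal variable. With probability at least $(1-q)^{2NJ}\ge4^{-4N}$, node $i$ receives no packet at times $k-J+1,\dots,k$. On this event its data are independent of $\xi_{k-J},\dots,\xi_{k-1}$. These variables contribute $\underline qJ$ to the velocity variance and $\underline q\sum_{l<J}l^2$ to the position variance. Since $J\ge\max\{2,1/q\}$, the claim follows. ∎

## VI. Conclusion

For subexponential dynamics, the linearized DUKF-Fc is stable under one detectability condition that needs to hold only with positive conditional probability. For covariance boundedness, this condition is exact when the weights and information matrices are independent of the past. For deterministic sensor matrices on a connected lossy network, it reduces to uniform collective detectability. The same determinant argument gives a global bound for an inflated unscented recursion with nearly linear sensors, and the optimal dependence on the packet success probability for a constant-velocity model.

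Our constants are conservative. The paper does not give an exact condition for exponentially unstable dynamics with partial observations, or a global result for range-only sensors without linearization.

## References

[1] M. Tang, M. Liu, S. Zhang, R. Zheng, and S. Dong, "Distributed target tracking with fading channels over underwater wireless sensor networks," arXiv:2308.04013, 2023.

[2] B. Sinopoli, L. Schenato, M. Franceschetti, K. Poolla, M. Jordan, and S. Sastry, "Kalman filtering with intermittent observations," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[3] S. Dey, A. S. Leong, and J. S. Evans, "Kalman filtering with faded measurements," *Automatica*, vol. 45, 2009.

[4] D. E. Quevedo, A. Ahlén, and K. H. Johansson, "State estimation over sensor networks with correlated wireless fading channels," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[5] G. Battistelli and L. Chisci, "Kullback–Leibler average, consensus on probability densities, and distributed state estimation with guaranteed stability," *Automatica*, vol. 50, 2014.

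[6] Q. Liu, Z. Wang, X. He, and D. Zhou, "On Kalman-consensus filtering with random link failures over sensor networks," *IEEE Trans. Autom. Control*, vol. 63, 2018.

[7] Z. Hu, B. Chen, C. Sun, and L. Yu, "Covariance-intersection-based distributed Kalman filtering: Stability problems revisited," arXiv:2504.05681, 2025.

[8] S. Xie, D. Gan, and Z. Liu, "Stability analysis of distributed Kalman filtering algorithm for stochastic regression model," arXiv:2411.01198, 2024.

[9] F. S. Cattivelli and A. H. Sayed, "Diffusion strategies for distributed Kalman filtering and smoothing," *IEEE Trans. Autom. Control*, vol. 55, 2010.

[10] I. Matei and J. S. Baras, "Consensus-based linear distributed filtering," *Automatica*, vol. 48, 2012.

[11] Y. J. Do and J. G. Lee, "A distributed observer with random agent activations over random communication networks," arXiv:2611.11392, 2026.

[12] X. Yu, C. Wang, M. Zhao, A. Liu, and S. Cai, "Distributed state estimation over wireless MIMO fading channels with imperfect CSI," arXiv:2611.01810, 2026.

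[13] N. Elia, "Remote stabilization over fading channels," *Syst. Control Lett.*, vol. 54, 2005.

[14] B. D. O. Anderson and J. B. Moore, "Detectability and stabilizability of time-varying discrete-time linear systems," *SIAM J. Control Optim.*, vol. 19, 1981.

[15] L. Guo, "Estimating time-varying parameters by the Kalman filter based algorithm: Stability and convergence," *IEEE Trans. Autom. Control*, vol. 35, 1990.

[16] K. Reif, S. Günther, E. Yaz, and R. Unbehauen, "Stochastic stability of the discrete-time extended Kalman filter," *IEEE Trans. Autom. Control*, vol. 44, 1999.

[17] K. Xiong, H. Y. Zhang, and C. W. Chan, "Performance evaluation of UKF-based nonlinear filtering," *Automatica*, vol. 42, 2006.

[18] R. Zanetti, K. J. DeMars, and R. H. Bishop, "Underweighting nonlinear measurements," *J. Guid. Control Dyn.*, vol. 33, 2010.

[19] S. J. Julier and J. K. Uhlmann, "Unscented filtering and nonlinear estimation," *Proc. IEEE*, vol. 92, 2004.
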